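# Lifting chained covers: facets and convex hulls for mixed-integer bilinear knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the set defined by $\sum_j a_jx_jy_j\le d$, with $x$ binary, $y\in[0,1]^n$ and $0<a_j\le d$. Richard and Tawarmalani obtained facets of its convex hull by sequence-independent lifting from covers. We extend their theorem to chained covers, whose seed inequalities follow from a recursion and can have arbitrarily many slopes. Chains of length two give their inequalities for all covers with at least two weights no smaller than the excess. When any two weights add up to more than $d$, we obtain a complete linear description of the convex hull. If the weights are also distinct and less than $d$, the hull has $n^{(1+o(1))n}$ facets, of which the earlier theorem gives at most $\binom n2 2^{n-2}$. The results have counterparts for single-node flow polytopes. Finally, we exhibit a lifted cover inequality that no finite number of rounds of aggregation and tightening derives from the McCormick relaxation.

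**Keywords** Bilinear knapsacks · Sequence-independent lifting · Single-node flow sets · Convex hulls · Aggregation closure

**Mathematics Subject Classification** 90C11 · 90C26 · 90C57

## 1 Introduction

Many cuts for mixed-integer programs are found by extending an inequality from a small restriction of the feasible region to the whole region. This operation, called lifting, is especially useful when the perturbation function of the seed inequality has a good superadditive lower bound, since the missing coefficients can then be chosen independently [11,12,19]. Richard and Tawarmalani [18] developed this approach for nonlinear programs and applied it to

$$B=\Big\{(x,y)\in\{0,1\}^n\times[0,1]^n \;\Big|\; \sum_{j=1}^n a_jx_jy_j\le d\Big\}.$$

Their Theorem 30 gives an exponential family of facets of $PB=\operatorname{conv}(B)$, the lifted cover inequalities. Their Theorem 39 shows that one round of aggregation and tightening need not imply these inequalities. The family leaves much of $PB$ unexplained. In the four-item example of [18], it accounts for 24 of the 48 facets that are not bounds.

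Later work on nonlinear lifting has treated bilinear covering sets [6], bipartite bilinear constraints [10] and nonlinear sets with bounded integer variables [14]. Chung et al. [6] also related their sets to fixed-charge flow sets. A similar relation holds for $B$, so the literature on single-node flow polytopes is the closest to our subject. Padberg et al. [17] introduced flow covers and described the polytope for equal capacities. Gu et al. [11,12] lifted flow covers using superadditivity. Other families come from mixed knapsack sets [16], flow packs [2], mixed-integer rounding [15] and inequalities for the knapsack polytope [13].

In this paper, we replace the cover by a *chained cover*, in which a chain of mutually conflicting items competes for the capacity left by lighter items. The weights of the lighter items must avoid an explicit interval. We construct a superadditive function for each chained cover and use it to derive facets (Theorem 6). For chains of length two the interval is empty, and we recover Theorem 30 of [18] for every cover with at least two weights no smaller than its excess. This includes all minimal covers.

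We then describe $PB$ completely when $a_i+a_j>d$ for all $i\ne j$ (Theorem 9). This explains all 48 facets of the example in [18]. When the weights are also distinct and less than $d$, it shows that lifted covers form a vanishing fraction of the facets. It also describes the flow polytopes with the same data, for which we know of no earlier explicit description. Finally, we strengthen Theorem 39 of [18] from one round to any finite number of rounds (Theorem 13).

Section 2 fixes notation. Section 3 contains the lifting theorem and the convex hull result. Section 4 treats aggregation, and Sect. 5 concludes.

## 2 Inequalities as families of lines

Let $N=\{1,\dots,n\}$ and assume that $0<a_j\le d$ for $j\in N$. We write $a(S)=\sum_{j\in S}a_j$, and similarly for other vectors. The set $B$ is a finite union of polytopes and contains the origin and all unit vectors, so $PB$ is a full-dimensional polytope. Every linear inequality can be written uniquely as

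$$\sum_{j\in N}\big(b_jx_j+c_ja_j(y_j-1)\big)\le\delta. \tag{1}$$

We specify it by $\delta$ and the *lines* $g_j(z)=b_j+c_j(z-a_j)$.

A *loading* consists of a set $S\subseteq N$ and loads $z_j\in[0,a_j]$, $j\in S$, whose total is at most $d$. Item $j$ is *full* if $z_j=a_j$. The loading represents the point of $B$ with $(x_j,y_j)=(1,z_j/a_j)$ for $j\in S$ and $(x_j,y_j)=(0,1)$ otherwise. At this point, the left-hand side of (1) equals $\sum_{j\in S}g_j(z_j)$. We call this number the *value* of the loading, and call the loading *tight* if its value is $\delta$.

**Lemma 1** *If all $c_j\ge0$, then (1) is valid for $B$ if and only if every loading has value at most $\delta$.*

*Proof* Raising $y_j$ to 1 wherever $x_j=0$ turns a point of $B$ into a loading and does not decrease the left-hand side. □

The invertible substitution $z_j=a_j(x_j+y_j-1)$ maps the loadings onto the single-node flow set

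$$X=\{(x,z)\mid x\in\{0,1\}^n,\ 0\le z_j\le a_jx_j\ \forall j\in N,\ z(N)\le d\}.$$

It turns (1) into $\sum_j(g_j(0)x_j+c_jz_j)\le\delta$.

## 3 Facets of bilinear knapsack sets

We construct the seed inequalities in Sect. 3.1, lift them in Sect. 3.2, and derive the convex hull result in Sect. 3.3.

### 3.1 Chained covers

**Definition 2** Let $2\le m\le p\le n$. Select $p$ items and number them so that $a_1\ge\dots\ge a_p$. Let $\tau:\{1,\dots,m-1\}\to\{2,\dots,m\}$ be nondecreasing with $\tau(s)>s$, and extend it by $\tau(m)=m-1$. Put

$$D=\{m+1,\dots,p\},\qquad d'=d-a(D),\qquad r_t=d'-a_t\quad(t\le m),$$
$$f=\tau(1),\qquad \mu=a_{m-1}+a_m-d',\qquad \nu=a_{f-1}+a_f-d'.$$

These data form a *chained cover*, with *chain* $1,\dots,m$, if

- (A1) $r_1\ge0$ and $\mu>0$;
- (A2) no $i\in D$ satisfies $\mu<a_i<\nu$.

Thus $\{m-1,\dots,p\}$ is a cover with excess $\mu$. We have $0\le r_1\le\dots\le r_m$, and $a_s-r_t\ge\mu$ for distinct $s,t\le m$. Define heights $h_t$ and lines $g_s$ on the chain by

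$$\begin{aligned}
h_t&=\max\big(\{0\}\cup\{g_s(r_t)\mid s<\tau(s)<t\}\big),\\
g_s&=\text{the line through }(r_{\tau(s)},h_{\tau(s)})\text{ and }(a_s,1-h_s).
\end{aligned}\tag{2}$$

The recursion is well defined because $h_t$ depends only on earlier heights. Let $c=c_m$ and put

$$b_i=\min\{ca_i,1\},\quad c_i=c\quad(i\in D),\qquad \delta=1+b(D). \tag{3}$$

Equations (2) and (3) specify the seed. To analyze it, let $g_0=0$ and $c_0=0$, and define the convex functions

$$\varphi=\max\{g_0,\dots,g_{m-1}\},\qquad \psi=\max\{\varphi,g_m\}.$$

**Lemma 3**

1. *We have $0<c_1\le\dots\le c_{m-1}=c$. If $a_1,\dots,a_m$ are distinct, then $c_1<\dots<c_{m-1}$.*
2. *The function $\varphi$ equals $0$ on $(-\infty,r_f]$, equals $g_s$ on $[r_{\tau(s)},r_{\tau(s+1)}]$ for $1\le s\le m-2$, and equals $g_{m-1}$ on $[r_m,\infty)$. Moreover, $h_t=\varphi(r_t)$ for all $t\le m$.*
3. *The function $\psi$ equals $\varphi$ on $(-\infty,r_{m-1}]$ and equals $g_m$ on $[r_{m-1},\infty)$.*
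4. *We have $c\mu\le1\le c\nu$.*

*Proof* Let $\varphi_s=\max\{g_0,\dots,g_s\}$. We prove by induction on $s=1,\dots,m-1$ that $g_{s-1}(r_{\tau(s)})=h_{\tau(s)}$ and $c_{s-1}\le c_s$.

Suppose this holds for smaller indices. For $1\le u<s$, the difference $g_u-g_{u-1}$ is nondecreasing and vanishes at $r_{\tau(u)}$. These abscissae are nondecreasing in $u$. Hence $\varphi_{s-1}=\varphi_{u-1}$ on $(-\infty,r_{\tau(u)}]$, and $\varphi_{s-1}(r_{\tau(s)})=g_{s-1}(r_{\tau(s)})$.

Let $t\le\tau(s)$. Every index in the maximum defining $h_t$ is less than $s$, and every other $u\in\{1,\dots,s-1\}$ satisfies $r_t\le r_{\tau(u)}$. Therefore $h_t=\varphi_{s-1}(r_t)$. Taking $t=\tau(s)$ proves the first assertion.

The lines $g_{s-1}$ and $g_s$ thus meet at $r_{\tau(s)}<a_s$, so we can compare their slopes by comparing their values at $a_s$. For $s=1$ these values are 0 and 1. For $s\ge2$ we have $r_s\le r_{\tau(s-1)}$, so $h_s-h_{s-1}\le c_{s-2}(r_s-r_{s-1})$. Hence

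$$g_s(a_s)-g_{s-1}(a_s)=c_{s-1}(r_s-r_{s-1})-(h_s-h_{s-1})\ge(c_{s-1}-c_{s-2})(r_s-r_{s-1})\ge0.$$

For distinct weights, the last inequality is strict by induction. Since (2) gives $c_{m-1}=c_m=(1-h_{m-1}-h_m)/\mu$, parts 1 and 2 follow, as does $c\mu\le1$.

Part 3 holds because $g_m$ meets $\varphi$ at $r_{m-1}$ and no slope of $\varphi$ exceeds $c$. Finally, $g_{f-1}(a_{f-1})=1$, $g_{f-1}(r_f)\le0$ and $a_{f-1}-r_f=\nu$, so $c\nu\ge1$. □

In particular, $\psi$ vanishes on $(-\infty,0]$, has slopes in $[0,c]$, and satisfies $\psi(a_m)=1-h_m$. Let $m+1,\dots,q$ be the items of $D$ with $a_i>\mu$, where $q=m$ if there are none. By (A2) and Lemma 3, these items have $a_i\ge\nu$ and $b_i=1$. The remaining items of $D$ have $g_i(z)=cz$.

### 3.2 Lifted chain inequalities

Put $W_{m-1}=r_m$ and $H_{m-1}=h_m$. For $m\le i\le q$, put

$$W_i=W_{i-1}+a_i,\qquad H_i=i-m+1,\qquad I_i=[W_{i-1},W_i].$$

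Then $W_m=d'$ and $H_i-H_{i-1}=b_i$. Define

$$\Phi(w)=\begin{cases}
\varphi(w)&\text{if }0\le w\le r_m,\\
\min\{H_{i-1}+c(w-W_{i-1}),\ H_i-\psi(W_i-w)\}&\text{if }w\in I_i,\ m\le i\le q,\\
H_q+c(w-W_q)&\text{if }w\ge W_q.
\end{cases}$$

This function combines the staircase of [12,18] with reflected copies of a convex function, a device familiar from dual-feasible functions [1].

Lemma 3 gives $\psi(a_i)\le b_i\le ca_i$ for $m\le i\le q$. Hence the cases agree at their common endpoints, and $\Phi(W_i)=H_i$. The function $\Phi$ is continuous, has slopes in $[0,c]$, vanishes at 0 and is concave on each $I_i$.

**Proposition 4** *The function $\Phi$ is superadditive on $[0,\infty)$, and*

$$\Phi(w+v)-\Phi(w)\ge\min\{\psi(v),1\}\qquad\text{for } w\ge r_m,\ v\ge0. \tag{4}$$

*Proof* For $m\le l\le q$ and $e\ge0$, we have

$$\Phi(W_l+e)-H_l\ge\min\{ce,\ 1-\psi(a_l-e)\}. \tag{5}$$

Indeed, the left-hand side equals $ce$ if $l=q$, and is at least 1 if $l<q$ and $e\ge a_{l+1}$. In the remaining case, (5) follows from $a_{l+1}\le a_l$.

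We now prove (4). If $w\ge W_q$, the increment is $cv\ge\psi(v)$. Otherwise, let $w\in I_l$ and $u=W_l-w$. If $v\le u$, concavity shows that the increment is at least $H_l-\Phi(W_l-v)\ge\psi(v)$. If $v=u+e$ with $e>0$, then by (5) the increment is at least

$$\min\{\psi(u)+ce,\ 1+\psi(u)-\psi(a_l-e)\}.$$

The first term is at least $\psi(v)$. The second is at least 1 if $v\ge a_l$. If $v<a_l$, convexity gives

$$\psi(a_l-e)-\psi(u)\le\psi(a_l)-\psi(v)\le1-\psi(v),$$

so the second term is at least $\psi(v)$. This proves (4).

For superadditivity, let $0\le v\le w$.

*Case 1: $v\le d'$ and $w\ge r_m$.* On $I_m$, the first term in the definition of $\Phi$ is $g_{m-1}$. Hence $\Phi\le\min\{\psi,1\}$ on $[0,d']$, and (4) applies.

*Case 2: $w<r_m$.* If $v+w\le r_m$, we use the convexity of $\varphi$ and $\varphi(0)=0$. Otherwise, convexity gives $\varphi(v)+\varphi(w)\le\varphi(v+w-r_m)+\varphi(r_m)$, and Case 1 applies.

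*Case 3: $v>d'$.* If $v\ge W_q$, then $\Phi(w+v)-\Phi(w)=cv\ge\Phi(v)$. Otherwise, write $v=W_{i-1}+e\in I_i$ with $m<i\le q$. We claim that

$$\Phi(u+a_i)\ge\Phi(u)+1\qquad\text{for all }u\ge W_{i-1}.$$

For $u\ge W_q$, this follows from $ca_i\ge1$. For $u\in I_l$ with $l\ge i$, inequality (5) applied to the offset $u-W_{l-1}$ gives $\Phi(u+a_l)\ge\Phi(u)+1$, and $a_i\ge a_l$.

Now $v\ge(i-m)a_i+r_m+e$ and $\psi(r_m+e)\ge g_{m-1}(r_m+e)\ge ce$. Applying the claim $i-m$ times and then (4), we obtain

$$\Phi(w+v)-\Phi(w)\ge H_{i-1}+\min\{ce,1\}\ge\Phi(v).\qquad\square$$

The next result relates $\Phi$ to the seed. Its last part identifies a set of arguments at which $\Phi$ is exact, namely

$$Z=[0,r_f]\cup\{r_1,\dots,r_m\}\cup[r_m,d].$$

**Proposition 5**

1. *For $s<m$, we have $g_s\le\Phi$ on $[0,a_s]$.*
2. *For $w\in[0,d]$, every loading within $\{m,\dots,p\}$ of total at most $d-w$ has value at most $\delta-\Phi(w)$.*
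3. *For $w\in Z$, some loading within $\{1,\dots,p\}$ of total at most $d-w$ has value $\delta-\Phi(w)$.*

*Proof* 1. The assertion is clear on $[0,r_m]$. Since $\Phi$ is concave on $[r_m,a_s]\subseteq I_m$, it remains to check the point $a_s$. There, Lemma 3 gives $g_s(a_s)\le g_{m-1}(a_s)$ and $g_s(a_s)=1-h_s=H_m-\psi(W_m-a_s)$.

2. If $w<r_m$, the value is at most $b_m+b(D)=\delta-h_m\le\delta-\Phi(w)$. Let $w\ge r_m$. If item $m$ is used, then $g_m(z_m)\le\min\{\psi(z_m),1\}$. By (4), we may delete this item and replace $w$ by $w+z_m$. We therefore assume that the loading lies within $D$.

For $i\in D$, put $u_i=a_i-z_i$ if $i$ is used, and $u_i=a_i$ otherwise. Then $w\le d'+u(D)$, and the value is at most $b(D)-\sum_{i\in D}\min\{cu_i,1\}$. Let $E=\{i\in D\mid cu_i>1\}$. Since $c\mu\le1$, we have $E\subseteq\{m+1,\dots,q\}$, and so $d'+u(E)\le W_{m+|E|}$. Therefore

$$\Phi(w)\le H_{m+|E|}+c\,u(D\setminus E)=1+\sum_{i\in D}\min\{cu_i,1\}.$$

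Adding the two bounds proves the assertion.

3. For $w\le r_f$, fill the items of $D\cup\{f\}$. For $w=r_t$, fill those of $D\cup\{t\}$.

For $w\in I_i$, fill $i+1,\dots,p$. These items have total load $d-W_i$ and value $\delta-H_i$. Giving the remaining load $W_i-w$ to item $i$ yields the value $\delta-H_{i-1}-c(w-W_{i-1})$. Since $W_i-w\le a_m$, we may instead give it to a chain item attaining the maximum in $\psi(W_i-w)$, or leave it unused if that maximum is zero. This yields $\delta-H_i+\psi(W_i-w)$. The larger of the two values is $\delta-\Phi(w)$.

For $w\ge W_q$, distribute the load $d-w$ over $q+1,\dots,p$. The value is $c(d-w)=\delta-\Phi(w)$. □

**Theorem 6** *Consider a chained cover, with $g_1,\dots,g_p$ and $\delta$ given by (2) and (3). For each $j>p$, independently choose a nondecreasing line $g_j$ such that $g_j\le\Phi$ on $[0,a_j]$. Then (1) is valid for $PB$. It is facet-defining if each $g_j$ with $j>p$ either is zero or agrees with $\Phi$ at two distinct points of $Z\cap[0,a_j]$.*

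*Proof* Consider a loading, and let $w$ be the total load of its items outside $\{m,\dots,p\}$. By Proposition 5(1) and superadditivity, these items contribute at most $\Phi(w)$. Validity follows from Proposition 5(2) and Lemma 1.

Now let lines $g_j'$ and a number $\delta'$ specify an equation of the form (1) that holds at all tight points. We must show that $(g',\delta')$ is a multiple of $(g,\delta)$. Since $\delta-b(D)=1$, we may subtract such a multiple and assume that $\delta'=\sum_{i\in D}g_i'(a_i)$. We show that $(g',\delta')$ then vanishes.

*The chain.* For distinct $s,t\le m$, let $L(s,t)$ be the loading in which $D\cup\{t\}$ is full and $s$ has load $r_t$. If $g_s(r_t)=h_t$, this loading is tight and gives

$$g_s'(r_t)+g_t'(a_t)=0. \tag{6}$$

We prove that $g_t'(a_t)=0$ by induction on $t$. If $h_t=0$, this follows from the tight loading that fills $D\cup\{t\}$. Otherwise $h_t=g_s(r_t)$ for some $s$ with $s<\tau(s)<t$. By induction and (6) for $L(s,\tau(s))$, the line $g_s'$ vanishes at $a_s$ and at $r_{\tau(s)}$. Thus $g_s'=0$, and (6) gives $g_t'(a_t)=0$. This completes the induction. The loadings $L(s,\tau(s))$ now give $g_s'=0$ for every $s\le m$.

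*The set $D$.* Let $i\in D$. In $L(m-1,m)$, item $m-1$ has load $a_{m-1}-\mu$. Moving up to $\min\{\mu,a_i\}$ units of load from $i$ to $m-1$ preserves tightness, so $g_i'$ is constant.

If $a_i\le\mu$, we move the entire load and delete $i$. The result is tight because $g_i(0)=0$. If $a_i>\mu$, we fill $(D\setminus\{i\})\cup\{f-1,f\}$. This is feasible because $a_i\ge\nu$, and tight because $b_i=b_{f-1}=b_f=1$. In both cases $g_i'(a_i)=0$. Hence $g_i'=0$ for all $i\in D$, and $\delta'=0$.

*The other items.* Let $j>p$. If $g_j(w)=\Phi(w)$ with $w\in Z\cap[0,a_j]$, add $j$ with load $w$ to the loading of Proposition 5(3). The result is tight, so $g_j'(w)=0$. Two such points give $g_j'=0$. If $g_j=0$, start from the loading that fills $D\cup\{1\}$. The three choices $(x_j,y_j)=(0,0),(0,1),(1,0)$ all give tight points of $B$, so again $g_j'=0$. □

Suitable lines are easy to find. The function $\Phi$ is concave between consecutive points of $\{0,r_1,\dots,r_m,W_m,\dots,W_q\}$ and is affine beyond $W_q$. If $a_j\in Z$, every affine piece of the convex envelope of $\Phi$ over $[0,a_j]$ therefore satisfies the facet condition. Otherwise, all pieces except possibly the last one do.

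*Remark 7* Let $m=2$. Then $\nu=\mu$, so (A2) is vacuous, and (A1) says that $\{1,\dots,p\}$ is a cover with $a_2\ge\mu$. We get $h_1=h_2=0$, $c=1/\mu$ and $Z=[0,d]$. On $I_i$,

$$\Phi(w)=H_{i-1}+\min\{(w-W_{i-1})/\mu,\,1\}.$$

Thus $\mu\Phi$ is the perturbation function in [18, Proposition 26]. The pieces of its convex envelopes give the lifted cover inequalities of [18, Theorem 30]. That theorem also admits covers with $a_2<\mu\le a_1$, whose perturbation function is $\max\{0,w-a_1+\mu\}$. Such covers are not minimal, and Theorem 6 does not address them.

*Example 8* Let $a=(13,12,11,6,18)$ and $d=27$. Take $m=3$, $p=4$, $\tau(1)=2$ and $\tau(2)=3$. Then $r=(8,9,10)$, $\mu=2$, $\nu=4$ and $h=(0,0,\frac14)$. The slopes are $c_1=\frac14$ and $c=\frac38$. The line $g_5(z)=(z-9)/9$ lies below $\Phi$ on $[0,18]$ and meets it at 9 and 18. We obtain the facet

$$8x_1+8x_2+6x_3+8x_4+8x_5+26y_1+36y_2+33y_3+18y_4+16y_5\le145.\qquad\square$$

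### 3.3 A complete description for cliques

We now assume that $n\ge2$ and that $N$ is a clique, that is,

$$d\ge a_1\ge\dots\ge a_n,\qquad a_{n-1}+a_n>d. \tag{7}$$

We take $D=\emptyset$ and $\delta=1$, and write $r_j=d-a_j$ for all $j\in N$. Given items $j_1<\dots<j_m$ and a map $\tau$, let $\ell_1,\dots,\ell_m$ be the lines that (2) produces for the weights $a_{j_1},\dots,a_{j_m}$. Consider three families of inequalities.

- **(F1)** Take $m\ge2$ and $\tau$ as in Definition 2. Call $s\le m-1$ *open* if $s=m-1$ or $\tau(s)<\tau(s+1)$. Item $j_s$ receives the line $\ell_s$. Every other item $j$ receives either the zero line or a line $\ell_s$ with $s$ open and $j_s<j$.
- **(F2)** Take $m\ge1$ and $\tau$ on $\{1,\dots,m-1\}$ as before, but set $\tau(m)=m$. Call $s\le m$ *open* if $s=m$ or $\tau(s)<\tau(s+1)$. Assign lines by the same rule, requiring that at least two items besides $j_m$ receive $\ell_m$.
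- **(F3)** Take $\sum_{j\in S}a_j(x_j+y_j-1)\le d$ with $S\subseteq N$ and $|S|\ge3$. Here the items of $S$ receive the line $z/d$.

In (F2), some item follows $j_m$. Hence $a_{j_m}>d/2$, and $\ell_m$ is well defined. Family (F3) consists of linearization inequalities, whose validity is noted in [18].

**Theorem 9** *Under (7), $PB$ is described by the bounds $0\le x,y\le1$ and (F1)–(F3). If $d>a_1>\dots>a_n$, every inequality in (F1)–(F3) is facet-defining.*

*Proof* **Validity.** Family (F1) is valid by Theorem 6 and Proposition 5(1). For (F2), append a copy of $j_m$ to the chain and redefine $\tau(m)=m+1$. By Lemma 3, the copy has the same height as $j_m$, so the first $m$ lines are still $\ell_1,\dots,\ell_m$. By Proposition 5(1), the function $\Phi$ of this longer chain satisfies $g_j\le\Phi$ on $[0,a_j]$ for all $j\in N$. Every loading therefore has value at most $\Phi(d)=1$.

Until the last paragraph of the proof, assume that $d>a_1>\dots>a_n$.

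**The inequalities define facets.** In (F1), let an item $j$ outside the chain receive $\ell_s$. If $s<m-1$, this line meets $\Phi$ at $r_{j_{\tau(s)}}$ and $r_{j_{\tau(s+1)}}$, which are distinct and less than $a_j$. If $s=m-1$, it agrees with $\Phi$ on $[r_{j_m},a_j]$. So Theorem 6 applies.

For (F2) and (F3), take $(g',\delta')$ as in the proof of Theorem 6, with $\delta'=0$. In (F2), the chain argument there gives $g'_{j_t}(a_{j_t})=0$ for all $t$, and $g'_{j_s}=0$ for $s<m$. If another item $j$ receives $\ell_s$ with $s<m$, pairing it with the full item $j_{\tau(s)}$ and with the full item $j_{\tau(s+1)}$ gives $g_j'=0$. Zero lines are handled as before.

In both families, there remains a set $S$ of at least three items sharing a line $\ell$ with $\ell(z)+\ell(d-z)=1$. For distinct $i,j\in S$, we get $g_i'(z)+g_j'(d-z)=0$ on $[r_j,a_i]$, and hence identically. Since $|S|\ge3$, the lines $g_j'$, $j\in S$, coincide and vanish at $d/2$. In (F2), they also vanish at $a_{j_m}>d/2$. In (F3), they also vanish at 0, because a third item can join a tight pair with load 0. Hence they are zero.

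**There are no other facets.** Let (1) define a facet that is not a bound.

*Step 1: a linear system for the coefficients.* Since $PB$ is down-monotone, all $b_j$ and $c_j$ are nonnegative. For each $j$, some tight loading omits $j$. Adding $j$ with load 0 shows that $g_j(0)\le0$. In particular, $c_j=0$ implies $b_j=0$. If $c_j>0$, take a tight point with $y_j<1$. Replacing $(x_j,y_j)$ by $(0,1)$ shows that $b_j>0$.

Let $J$ be the set of items with nonzero lines. For $j\in J$ we have $c_j>0$ and $0<b_j\le\delta$, so we scale to $\delta=1$. Put $h_j=1-b_j$. The coefficients satisfy

$$g_j(0)\le0,\qquad h_j\ge0,\qquad g_j(r_i)\le h_i\qquad(i,j\in J,\ i\ne j). \tag{8}$$

Conversely, positive coefficients on $J$ that satisfy (8) give a valid inequality. To see this, maximize the convex function $\sum_j\max\{0,g_j(z_j)\}$ over $\{z\in\mathbb R^J\mid 0\le z_j\le a_j,\ z(J)\le d\}$. The vertices of this polytope are $0$, $a_ie_i$ and $a_ie_i+r_ie_j$, where the $e_i$ are unit vectors, and the function is at most 1 at each of them.

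It follows that *the tight equations of (8) have a unique solution*. Otherwise, our inequality would be the average of two different valid inequalities with $\delta=1$.

Suppose that all $h_j>0$. Then the lines $g_j(z)=z/d$ solve the tight equations, so they are our lines. If $|J|\le2$, every tight loading would contain all of $J$, which is impossible. So the inequality belongs to (F3).

From now on, suppose that $h_i=0$ for some $i\in J$. For $j\in J\setminus\{i\}$ we have $g_j(r_i)\le0$, and hence $g_j(0)<0$. We claim that $g_i(0)<0$ as well. Otherwise $g_i(z)=z/a_i$, and each such $j$ has $b_j\le1-r_j/a_i<a_j/d$. Then $g_j(z)<z/d$ on $[0,a_j]$, so no tight loading omits $i$, a contradiction.

The tight equations are therefore of the forms $h_j=0$ and $g_j(r_i)=h_i$. We call the latter an *arc* $j\to i$. The constraint $g_j(r_i)\le h_i$ can be written as

$$c_j\ge\sigma_{ij}:=\frac{1-h_i-h_j}{a_i+a_j-d}.$$

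By uniqueness, an arc leaves every $j\in J$, so $c_j=\max_{i\ne j}\sigma_{ij}$. Let $c$ be the largest slope and let $T=\{j\in J\mid c_j=c\}$. Call the items of $J\setminus T$ *low*.

*Step 2: the low items.* Put $Q_i=(r_i,h_i)$ for $i\in J$. We claim that

$$g_j(r_j)<h_j\qquad\text{for every low item }j. \tag{9}$$

Suppose not. Then the constant $\gamma=g_j(z)+g_j(d-z)$ is at least 1. For distinct $i,l\in J\setminus\{j\}$,

$$h_i+h_l\ge g_j(r_i)+g_j(r_l)=\gamma-c_j(a_i+a_l-d),$$

so $\sigma_{il}\le c_j$. Since also $\sigma_{ij}\le c_j$ for all $i\ne j$, we get $c_j=c$, a contradiction.

Let $k$ be the number of distinct lines of low items. Call these lines and the zero line *supporting*. Each supporting line contains some $Q_i$ and lies on or below all of them. Distinct supporting lines thus have distinct slopes. By considering the difference of two such lines, we obtain:

(M) If $Q_i$ lies on a supporting line and $Q_l$ lies on a steeper one, then $i\le l$.

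Call $i$ *anchored* if $Q_i$ lies on a supporting line. Any such line has slope less than $c_i$. This is clear for the zero line. If the line is $g_j$ with $j$ low, then $j\ne i$ by (9), and $c_j=\sigma_{ij}\le c_i$. Equality would make $i$ low and put $Q_j$ on $g_i$. By (9), each of the parallel lines $g_i$ and $g_j$ would then lie strictly below the other.

Let $j$ be anchored, and let $i\in J$ with $i<j$. A supporting line through $Q_j$ gives $h_j-h_i<c_j(r_j-r_i)$, that is,

$$g_i(a_i)<g_j(a_i). \tag{10}$$

Hence an anchored item is the first item carrying its line. If $j$ is also low, then $c_i<c_j$. Indeed, an arc $i\to l$ gives $g_i(r_l)=h_l\ge g_j(r_l)$ with $r_l<a_i$, and we compare this with (10).

*Step 3: the items of $T$.* Since $\sigma$ is symmetric, every arc leaving an item of $T$ ends in $T$. For $j\in T$, write $g_j(z)=cz-\theta_j$, and put $\kappa=cd-1$. The pairwise constraints within $T$ read $\theta_i+\theta_j\ge\kappa$, and each item of $T$ occurs in a tight one. There are thus two possibilities:

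- (a) $\theta_j=\kappa/2$ for all $j\in T$;
- (b) one item $j^*$ has $\theta_{j^*}<\kappa/2$, and all others have $\theta_j=\kappa-\theta_{j^*}$.

Let $\omega$ be the number of distinct lines on $T$. Thus $\omega=1$ in (a) and $\omega=2$ in (b).

*Step 4: counting equations.* Treat the coefficients of the $k+\omega$ distinct nonzero lines as $2(k+\omega)$ unknowns, keeping fixed which items share a line.

In (a), the arcs within $T$ follow from the identity $g_j(z)+g_j(d-z)=1$, which is one linear equation. In (b), they follow from the identity $g_{j^*}(z)+g_j(d-z)=1$ for $j\in T\setminus\{j^*\}$, which amounts to two equations. Every other tight equation states that a point $Q_i$ lies on a supporting line.

Let $A$ be the set of anchored items. For each $i\in A$, count first the incidence of $Q_i$ with the least steep supporting line through it. By (M), every further incidence pairs a nonzero supporting line with its leftmost point. So there are at most $|A|+k$ incidences. Also, $|A|\le k+\omega$ by (10). The number of equations is therefore at most

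$$\omega+|A|+k\le2(k+\omega).$$

Uniqueness forces equality in all these bounds. Consequently:

- (i) $A$ consists of the first item of each distinct nonzero line;
- (ii) the leftmost point on each nonzero supporting line also lies on a less steep supporting line.

*Step 5: recovering the chain.* Write $A=\{j_1<\dots<j_m\}$ with $m=k+\omega$, and let $\ell_s=g_{j_s}$. By Step 2, the low items of $A$ are $j_1,\dots,j_k$, and their slopes increase. For $s\le k$, let $Q_{j_{\tau(s)}}$ be the leftmost point on $\ell_s$. By (M), $\tau$ is nondecreasing on $\{1,\dots,k\}$. Since $Q_{j_s}$ lies on a less steep supporting line, (M) and (9) give $\tau(s)>s$.

In (a), the line $\ell_m$ contains $Q_{j_m}$, and we set $\tau(m)=m$. In (b), the line $\ell_{m-1}$ contains $Q_{j_m}$ and $\ell_m$ contains $Q_{j_{m-1}}$, and we set $\tau(m-1)=m$ and $\tau(m)=m-1$. In this case (10) shows that $\ell_m$ lies above $\ell_{m-1}$, so $j_m=j^*$.

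By (ii), the least steep supporting line through $Q_{j_t}$ is either the zero line or some $\ell_s$ with $s\le k$ and $\tau(s)<t$. Together with (8), this shows that the heights and lines of $A$ obey (2).

Now let $j\in J\setminus A$. By (i), $g_j=\ell_s$ for some $s$ with $j_s<j$. If $s>k$, then $s=m$ in (a) and $s=m-1$ in (b). If $s\le k$, then $h_j>0$ and no arc enters $j$. Thus $b_j$ and $c_j$ occur only in arcs leaving $j$, and uniqueness requires at least two such arcs. So $\ell_s$ contains some $Q_{j_t}$ with $t>\tau(s)$. Then $\tau(s+1)\ge t>\tau(s)$, by (M) if $s<k$ and because $\tau(k+1)=m$ if $s=k$. In all cases, $s$ is open.

Case (b) therefore gives an inequality of (F1). Case (a) gives one of (F2), provided that $|T|\ge3$. We have $|T|\ge2$ by Step 3. If $T=\{j_m,j\}$, the three coefficients $b_j,c_j,c_{j_m}$ would occur only in the two arcs within $T$, contradicting uniqueness.

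**Arbitrary weights.** Under (7), the weights $a_j^\varepsilon=a_j-j\varepsilon$ are distinct, less than $d$ and form a clique for small $\varepsilon>0$. The index sets of (F1)–(F3) do not depend on $\varepsilon$. Their coefficients are continuous at $\varepsilon=0$, since all denominators in (2) are positive there.

Let $P\supseteq PB$ be the polytope that the bounds and (F1)–(F3) define at $\varepsilon=0$. An interior point $(x,y)$ of $P$ satisfies all these inequalities strictly. It thus lies in the hull for the weights $a^\varepsilon$ when $\varepsilon$ is small. Hence $(x,\rho y)\in PB$, where $\rho=\min_j a_j^\varepsilon/a_j$. Letting $\varepsilon\to0$ gives $\operatorname{int}P\subseteq PB$, and so $P=PB$. □

*Example 10* The instance $a=(19,17,15,10)$, $d=20$ is Example 18 of [18]. Family (F1) has 17, 15 and 5 members with $m=2,3,4$, respectively. Family (F2) has 6 members and (F3) has 5. Together with the 16 bounds, these give the 64 inequalities computed in the appendix of [18]. For instance, $m=4$ with $\tau(s)=s+1$ for $s\le3$ gives $h=(0,0,12,47)/96$ and

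$$96x_1+96x_2+84x_3+49x_4+114y_1+119y_2+111y_3+74y_4\le514.\qquad\square$$

**Corollary 11** *If (7) holds and $d>a_1>\dots>a_n$, then $PB$ has $n^{(1+o(1))n}$ facets. At most $\binom n2 2^{n-2}$ of them are given by [18, Theorem 30].*

*Proof* There are at most $2^n$ chains, $4^n$ maps $\tau$ and $(n+1)^n$ assignments of lines in each of (F1) and (F2). This gives the upper bound. For the lower bound, take the chain $1,\dots,m$ in (F1), with $\tau(s)=s+1$ for $s<m$. By Lemma 3, each later item has $m$ distinct choices, which gives $m^{n-m}$ facets. Now take $m=\lceil n/\ln n\rceil$.

Theorem 30 of [18] requires the largest weight of the cover to be at least its excess. Under (7), this forces the cover to have two items. Its perturbation function is zero on an initial interval and concave afterwards, so every other item has two choices. □

**Corollary 12** *Substitute $z_j=a_j(x_j+y_j-1)$. An inequality of Theorem 6 in which every $g_j$ with $j>p$ meets $\Phi$ at two points of $Z\cap[0,a_j]$ defines a facet of $\operatorname{conv}(X)$. Under (7), $\operatorname{conv}(X)$ is described by $z\ge0$ and the system of Theorem 9.*

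*Proof* The polytope $\operatorname{conv}(X)$ is full-dimensional. Under the first hypothesis, the facet proof of Theorem 6 uses only loadings. For the second statement, a facet of $\operatorname{conv}(X)$ other than some $z_j\ge0$ has nonnegative coefficients on $z$. By Lemma 1, it is valid for $PB$. □

## 4 Strength of lifted inequalities under repeated aggregation

Let $M=\{0,1\}^n\times[0,1]^n$, and let $R$ be a convex set with $B\subseteq R\subseteq[0,1]^{2n}$. The aggregation-tightening procedure of [18] selects a closed halfspace $G\supseteq R$ and derives any inequality valid for $G\cap M$. Adding all such inequalities gives

$$\mathcal A(R)=\bigcap_{G\supseteq R}\operatorname{conv}(G\cap M).$$

Theorem 39 of [18] states that a lifted cover inequality can fail on $\mathcal A(RLB)$, where

$$RLB=\Big\{(x,y)\in[0,1]^{2n}\;\Big|\;\sum_{j\in S}a_j(x_j+y_j-1)\le d\quad\forall S\subseteq N\Big\}$$

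is the McCormick relaxation. For rational pure integer packing problems, finitely many rounds always reach the integer hull [4]; see [8,9] for more on this closure. We show that the same is not true for $B$. The proof renews a non-inclusion certificate, in the sense of [18], at every round. Keeping one point interior to all iterates is an idea from the split rank example of Cook et al. [7].

**Theorem 13** *Let $a=(2,2,2,4)$ and $d=5$, and consider the facet-defining lifted cover inequality*

$$\eta(x,y):=x_1+x_2+x_3+\tfrac32x_4-2\sum_{j=1}^4(1-y_j)-2\le0.$$

*Let $R$ be convex with $B\subseteq R\subseteq[0,1]^8$. If this inequality is not valid for $R$, then it is not valid for $\mathcal A^t(R)$ for any $t\ge1$. In particular, this applies to $R=RLB$.*

*Proof* The inequality comes from Theorem 6 with $m=2$, $p=3$ and $g_4(z)=(z-1)/2$. It is violated by the point $x=(1,1,\frac12,0)$, $y=(1,1,1,1)$ of $RLB$.

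Let $F$ be the facet. We use the coordinates $v_j=2(1-y_j)\in[0,2]$, and let $U$ be the set of points of $M$ with $\eta=0$ and $v\ne0$. We claim that $\operatorname{conv}(U)$ meets the relative interior of $F$.

If it does not, there is an affine function $\lambda=\pi x-\pi_0+\gamma v$, nonconstant on $\{\eta=0\}$, with $\lambda\le0$ on $F$ and $\lambda\ge0$ on $U$. After adding a multiple of $\eta$, we may assume that $\gamma\ge0$ and that $\gamma_k=0$ for some $k$. For distinct $i,j\le3$, the facet $F$ contains the following points $(x,v)$:

$$(e_1+e_2+e_3,\ e_i),\qquad(e_i+e_4,\ \tfrac12e_4),\qquad(e_i+e_j+e_4,\ \tfrac32e_4).$$

If $(x,\sigma e_l)$ is one of them, then $(x,\sigma e_k)\in U$. Hence

$$0\le\pi x-\pi_0\le\pi x-\pi_0+\sigma\gamma_l\le0.$$

Thus $\gamma=0$, and $\pi x=\pi_0$ at all the listed points. The last two types of points give $\pi_1=\pi_2=\pi_3=0$. The first type then gives $\pi_0=0$, and the second gives $\pi_4=0$. This contradiction proves the claim.

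Choose $\zeta=\sum_i\alpha_iu^i$ in the relative interior of $F$, written as a finite convex combination of points of $U$. Since $PB$ is full-dimensional, $\zeta$ is an interior point of $\operatorname{conv}(PB\cup\{u\})$ whenever $\eta(u)>0$. In particular, $\zeta\in\operatorname{int}R$.

Multiply the $v$-part of each $u^i$ by $1-\varepsilon$. This gives points $\tilde u^i\in M$ with $\eta(\tilde u^i)>0$, and $\sum_i\alpha_i\tilde u^i\in R$ for small $\varepsilon>0$. Every halfspace containing $R$ therefore contains some $\tilde u^i$. Consequently,

$$\mathcal A(R)\supseteq\bigcap_i\operatorname{conv}(PB\cup\{\tilde u^i\}).$$

The intersection is finite, so it has $\zeta$ in its interior. Hence $\mathcal A(R)$ contains a point with $\eta>0$. The theorem follows by induction on $t$. □

By comparison, sequential convexification [3,5] over the four binary variables produces $PB$ from $RLB$ in four steps.

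## 5 Conclusion

We have extended the lifting of covers for bilinear knapsack sets to chained covers, and used the resulting inequalities to describe the convex hull when the items form a clique. We have also shown that a lifted cover inequality can remain out of reach of aggregation and tightening after any finite number of rounds. We leave open the description of $PB$ when every $k$ items fit and no $k+1$ items do, for general $k\ge2$. A combinatorial separation algorithm for (F1) and (F2) would also be of interest.
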